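\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\sm}{\setminus}

\title{Single-head covers of acyclic Horn formulae\\
and the size of logical forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forgetting variables from a single-head Horn formula is easy. This article
proves a converse for acyclic formulae. Suppose that forgetting from an acyclic
Horn formula gives results of polynomial size, even after any one clause with a
new head is added. Then quasi-polynomially many single-head subformulae cover
it: the consequences of each consistent set of variables are all derived by one
of them. The least size of a cover lies between $\beta$ and
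$\beta^{O(\log^2 m)}$, where $m$ is the number of clauses and $\beta$ is the
largest number of inequivalent weakest explanations of a set of variables over
an alphabet. The exponent $2$ is optimal. For all Horn formulae, $\beta$
determines up to a polynomial the worst-case size and time of forgetting after
such a clause is added, and $\beta=1$ can be tested in polynomial time. With
unrestricted cycles the covering bound fails, and testing $\beta\le3$ is
coNP-hard.
\end{abstract}

\section{Introduction}

To forget some variables from a formula is to find a formula on the other
variables that says the same about them~\cite{LR94,LLM03}. The result may be
exponentially larger than the input, even for Horn formulae. This is known both
in knowledge representation~\cite{ghosts} and in databases, where the operation
is the projection of functional dependencies~\cite{FJT83}. Checking whether a
given formula entails the result is coNP-complete already in the acyclic Horn
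case~\cite{Wang15}.

Research has therefore looked for easy cases. Gottlob~\cite{Got87} gave a
resolution algorithm that is polynomial on several classes of inputs.
Liberatore~\cite{common} singled out the \emph{single-head} formulae, in which
no two clauses have the same head. A variable is forgotten from such a formula
by substituting its only body for it. Two further articles bring other formulae
to this form. The first gives necessary semantic conditions and an incomplete
polynomial algorithm~\cite{onehead}. The second gives a complete algorithm that
may take exponential time, and proposes aiming at few repeated heads when a
single-head form does not exist~\cite{reconstruct}.

These are sufficient conditions for easy forgetting. The present article asks
how close they are to being necessary. If forgetting from a formula stays
small, is a single-head structure behind it?

The question needs one precaution. Forgetting from the clauses $a_i\to x_i$ and
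$b_i\to x_i$, for $1\le i\le k$, is trivial. Once $x_1\cdots x_k\to z$ is added,
forgetting the $x_i$ requires $2^k$ clauses. The added clause says nothing about
the old variables; it only exposes choices that were already there. Forgetting
is here required to stay small when one clause with a new head is added.

Under this requirement, a single number governs forgetting. Let $\beta(F)$ be
the largest number of inequivalent weakest explanations that a set of variables
has over an alphabet. For every Horn formula $F$, forgetting takes time
polynomial in $\beta(F)$ and the size of $F$. Conversely, adding one clause
makes some result need $\beta(F)$ clauses (Theorem~\ref{size}).

The main result turns this number into single-head formulae. A \emph{cover} of
$F$ is a family of single-head consequences of $F$ such that, from each
consistent set of variables, one member derives everything that $F$ derives.
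Let $\tau(F)$ be the least size of a cover. If $F$ has $m$ clauses and no
repeated head lies on a cycle, then
\[
\beta(F)\ \le\ \tau(F)\ \le\ \beta(F)^{O(\log^2 m)}
\]
(Theorem~\ref{main}). The hypothesis holds for all acyclic and all single-head
formulae. The cover consists of subformulae of $F$ and is found by an algorithm.
It does not depend on the variables to forget. When $F$ is definite, forgetting
from $F$ amounts to forgetting from each member. The exponent $2$ is optimal:
some acyclic Horn formulae with negative clauses have $\beta=2$ and
$\log\tau\ge(\log m)^{2-o(1)}$ (Theorem~\ref{tight}).

The case $\beta=1$ is settled with no restriction on cycles. It holds exactly
when every two bodies of the formula satisfy a simple identity
(Theorem~\ref{criterion}). Forgetting then never increases the number of bodies
(Theorem~\ref{nogrowth}). These formulae properly include those equivalent to a
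single-head one. They form the largest Horn class with polynomial forgetting
that is closed under renaming, disjoint unions and the addition of clauses with
new heads. The complexity of single-head equivalence, which is asked
in~\cite{reconstruct}, is not addressed here: forgetting does not require
solving that problem.

For larger $\beta$ the restriction on cycles matters. Without it, telling
$\beta\le3$ from exponential $\beta$ is NP-hard (Theorem~\ref{hard}), and the
covering bound is false (Theorem~\ref{nocover}).

The closest earlier work in method is that of Alon, Hanneke, Holzman and
Moran~\cite{AHHM21}. They extend the partial Boolean functions of a class of
small VC dimension to quasi-polynomially many total ones, and they derive a
lower bound from the graphs of Balodis et al.~\cite{BBGJK21}.
Lemma~\ref{halving} adapts their halving argument, and Theorem~\ref{tight}
adapts their lower bound. Their argument needs each function to have at most one
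value at each point, whereas a model may satisfy many bodies of the same head.
Removing this obstacle, in Lemma~\ref{thinning}, is the main new step.

Section~\ref{previously} fixes the notation and states the results taken from
the literature. Section~\ref{counting} relates $\beta$ to forgetting, and
Section~\ref{one} treats $\beta=1$. Section~\ref{covering} builds the cover.
Section~\ref{limits} contains the lower bounds.

\section{Previously}
\label{previously}

A Horn formula $F$ over a finite set of variables $V$ is a set of clauses
$A\to h$. The body $A$ is a subset of $V$, and the head $h$ is either a variable
outside $A$ or $\bot$. The clause is \emph{definite} in the first case and
\emph{negative} in the second. A \emph{single-head} formula is a set of definite
clauses with different heads. The size $\|F\|$ is the number of literal
occurrences. All formulae are assumed consistent. The base of $\log$ is two.

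A model is identified with the set of its true variables. Models are closed
under intersection. A set $A$ is \emph{consistent} if some model contains it.
Its closure $\cl(A)$ is then the least such model, which is called $BCN(A,F)$
in~\cite{reconstruct} and is computed by forward chaining. If $A$ is
inconsistent, forward chaining derives $\bot$, and $\cl(A)$ is defined as
$V\cup\{\bot\}$. A subscript, as in $\cl_G$, indicates another formula. Two sets
are \emph{equivalent} if they have the same closure.

For $Y\subseteq V$, the result of forgetting $V\sm Y$ is written $F|Y$. It is
defined up to equivalence: its models are the sets $M\cap Y$, where $M$ is a
model of $F$. It entails the same clauses over $Y$ as $F$. A set $S\subseteq Y$
is a model of $F|Y$ exactly when $\cl(S)\cap(Y\cup\{\bot\})=S$. A single
variable can be forgotten by adding all resolvents on it and then deleting the
clauses that contain it.

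The \emph{graph} of $F$ has an arc from each body variable of a definite clause
to its head. The formula is \emph{acyclic} if this graph is~\cite{HK95}. A
variable is a \emph{repeated head} if it is the head of two or more clauses.

Four known results are used.

\begin{fact}[Maier~\cite{Mai80}]
\label{maier}
A definite Horn formula can be turned in polynomial time into an equivalent one
with the least number of distinct bodies.
\end{fact}

This applies to all Horn formulae at the cost of at most one additional body, by
treating $\bot$ as a variable that implies all others.

\begin{fact}[Hoeffding~\cite{Hoe63}]
\label{hoeffding}
Given $s$ independent events of probability at most $1/2$ each, the probability
that at least $3s/4$ of them occur is at most $e^{-s/8}$.
\end{fact}

\begin{fact}[Sauer~\cite{Sau72}]
\label{sauer}
A subset of $\{0,1\}^d$ that shows at most three patterns on each pair of
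positions has at most $d+1$ elements.
\end{fact}

\begin{fact}[{Balodis et al.~\cite[Corollary 3]{BBGJK21}}]
\label{bicliques}
For infinitely many $k$, some graph has its edges partitioned into $k$ complete
bipartite graphs and has chromatic number $\chi$ with
$\log\chi\ge(\log k)^{2-o(1)}$.
\end{fact}

\section{Counting the explanations}
\label{counting}

When forgetting removes variables from a body, the body has to be replaced by
sets of remaining variables that entail it. The weakest of these sets are the
ones to count. They are the conjunctive counterpart of Lin's weakest sufficient
conditions~\cite{Lin01}.

\begin{definition}
Let $B,Y\subseteq V$. An \emph{explanation} of $B$ over $Y$ is a consistent set
$E\subseteq Y$ with $B\subseteq\cl(E)$. The inclusion-minimal sets among the
closures of these explanations form $W(B,Y)$. Finally,
\[
\beta(F)=\max_{B,Y\subseteq V}|W(B,Y)|.
\]
\end{definition}

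The value $\beta(F)$ is at least one and is the same for equivalent formulae.
Every $N\in W(B,Y)$ satisfies $N=\cl(N\cap Y)$, and every explanation contained
in $N$ has closure $N$.

\begin{lemma}
\label{invariant}
Forgetting does not increase $\beta$. Adding a clause $A\to z$, where
$A\subseteq V$ and $z\notin V$, does not change it.
\end{lemma}

\begin{proof}
Whether a set is an explanation of $B$ over $Y$, and whether the closure of one
explanation contains that of another, depend only on the entailed clauses over
$B\cup Y$. This proves the first claim. Since forgetting $z$ from
$F\cup\{A\to z\}$ gives $F$, the addition does not decrease $\beta$.

Consider now $B$ and $Y$ in the extended formula, where $z$ is in no body. If
$z\notin Y$, an occurrence of $z$ in $B$ can be replaced by $A$, which leaves a
question about $F$. If $z\in Y\sm B$, deleting $z$ from an explanation leaves an
explanation. If $z\in Y\cap B$, adding $z$ to an explanation gives an equivalent
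one. In both of these cases the weakest explanations correspond to those of
$B\sm\{z\}$ over $Y\sm\{z\}$ in $F$.
\end{proof}

Each weakest explanation costs a clause. The proof is the usual one, by
countermodels that no clause can exclude two at a time~\cite{CKS12}.

\begin{lemma}
\label{lower}
If $x\notin Y$, every CNF formula expressing $F|(Y\cup\{x\})$ has at least
$|W(\{x\},Y)|$ clauses.
\end{lemma}

\begin{proof}
For $N\in W(\{x\},Y)$, the set $N\cap Y$ entails $x$ without containing it, so
it falsifies a clause of the result. Let $N'$ be another member of
$W(\{x\},Y)$. The closure of $N\cap N'\cap Y$ is contained in $N\cap N'$, a
proper subset of $N$, and therefore misses $x$. Hence $N\cap N'\cap Y$ is a
model of the result. A clause that is false in two sets is false in their
intersection. It follows that $N\cap Y$ and $N'\cap Y$ falsify no common clause.
\end{proof}

The opposite bound needs more care. A set that entails $B$ entails a weakest
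explanation of $B$, but need not contain one. The remedy is to join the
explanations of two parts of a body.

\begin{lemma}
\label{upper}
For every $Y$, some Horn formula expressing $F|Y$ has at most
$1+|Y|+\|F\|\,\beta(F)^2$ distinct bodies.
\end{lemma}

\begin{proof}
Fix an order on each body of $F$. Let $\mathcal E$ consist of the empty set, the
singletons of $Y$, and the sets $(N\cup N')\cap Y$ such that
\[
N\in W(\{a_1,\dots,a_{j-1}\},Y),\qquad N'\in W(\{a_j\},Y)
\]
for some clause $a_1\cdots a_r\to h$ of $F$ and some $1\le j\le r$. Write
$Y'=Y\cup\{\bot\}$. Let $H$ contain $E\to y$ for every $E\in\mathcal E$ and
$y\in(\cl(E)\cap Y')\sm E$. It meets the bound on bodies, and $F$ entails it.

Let $S\subseteq Y$ be a model of $H$. It suffices to prove
$\cl(A)\cap Y'\subseteq S$ for all $A\subseteq S$, since the case $A=S$ makes
$S$ a model of $F|Y$. Take a counterexample $A$ with $C=\cl(A)$ minimal. As $S$
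satisfies $H$, no $E\in\mathcal E$ with $E\subseteq S$ has closure $C$.

Call a set \emph{low} if it is contained in $\cl(A')$ for some $A'\subseteq S$
with $\cl(A')\subsetneq C$. Such an $A'$ is consistent, and
$\cl(A')\cap Y\subseteq S$ by the minimality of $C$. Every low set $B$ therefore
has some $N\in W(B,Y)$ with $N\subseteq C$ and $N\cap Y\subseteq S$.

The empty set and the singletons of $A$ are in $\mathcal E$, so they are low.
Forward chaining from $A$ derives an element of $Y'\sm S$, whose singleton is
not low. Let $a_1\cdots a_r\to h$ derive the first element whose singleton is
not low. Each $\{a_j\}$ is low. The whole body is not, as otherwise $\{h\}$
would be. For some $j$, then, $\{a_1,\dots,a_{j-1}\}$ is low and
$\{a_1,\dots,a_j\}$ is not.

Take $N$ and $N'$ as above for the low sets $\{a_1,\dots,a_{j-1}\}$ and
$\{a_j\}$. The set $E=(N\cup N')\cap Y$ belongs to $\mathcal E$ and is contained
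in $S$. Its closure lies in $C$ and contains a set that is not low. Hence
$\cl(E)=C$, a contradiction.
\end{proof}

\begin{theorem}
\label{size}
Let $F$ be a Horn formula.
\begin{enumerate}
\item Forgetting from $F$, also after successive additions of clauses with new
heads, takes time polynomial in the size of the input and $\beta(F)$.
\item For some clause $B\to z$ with a new head, some result of forgetting from
$F\cup\{B\to z\}$ needs $\beta(F)$ clauses in every CNF formula expressing it.
\end{enumerate}
\end{theorem}

\begin{proof}
The additions do not change $\beta$, by Lemma~\ref{invariant}. Forget one
variable at a time by resolution, applying Fact~\ref{maier} after each step.
Every intermediate formula results from forgetting from the input, so
Lemma~\ref{upper} bounds its number of bodies. A formula with $k$ bodies and $n$
variables has at most $k(n+1)$ clauses. Each step thus takes polynomial time.

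For the second claim, let $B$ and $Y$ attain $\beta(F)$. In $F\cup\{B\to z\}$
the explanations of $\{z\}$ over $Y$ are those of $B$, and Lemma~\ref{lower}
applies.
\end{proof}

\section{No choice to make}
\label{one}

A Horn formula $F$ is called \emph{choice-free} if $\beta(F)=1$. Condition~1
of~\cite{onehead} asks for at most one weakest explanation of each variable over
all the others. Here the same is asked over every alphabet. Although the
alphabets are exponentially many, the property can be checked on the pairs of
bodies. No restriction on cycles is made in this section.

\subsection{Two bodies at a time}

A model $M$ is \emph{generated outside} $Z$ if $M=\cl(M\sm Z)$. A triple
$(Z,M_1,M_2)$ is \emph{bad} if $M_1$ and $M_2$ are models generated outside $Z$
and $M_1\cap M_2$ is not generated outside $Z$. A bad triple is \emph{reduced}
if $Z\subseteq M_1\cap M_2$ and $(M_1\cap M_2)\sm Z$ is a model. The set $Z$ of
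a bad triple is never empty.

\begin{lemma}
\label{bad}
A formula is choice-free if and only if it has no bad triple. Every bad triple
becomes reduced when $Z$ is replaced by a suitable subset of it.
\end{lemma}

\begin{proof}
Assume there is no bad triple. Two members of $W(B,Y)$ are generated outside
$V\sm Y$, and so is their intersection. This intersection contains $B$ and is
thus the closure of an explanation. The two members coincide by minimality.

Conversely, let $\beta(F)=1$ and let $M_1,M_2$ be generated outside $Z$. Both
are closures of explanations of $B=M_1\cap M_2$ over $V\sm Z$. The only member
$N$ of $W(B,V\sm Z)$ satisfies $B\subseteq N\subseteq M_1\cap M_2$. Hence
$M_1\cap M_2=N$ is generated outside $Z$.

Given a bad triple, let $C=M_1\cap M_2$ and $Z'=C\sm\cl(C\sm Z)$. This is a
nonempty subset of $Z$, so both $M_i$ are generated outside it. The set
$C\sm Z'=\cl(C\sm Z)$ is a model different from $C$.
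\end{proof}

\begin{theorem}
\label{criterion}
A choice-free formula satisfies
\begin{equation}
\label{identity}
\cl(A)\cap\cl(A')=\cl\bigl((A\cup A')\cap\cl(A)\cap\cl(A')\bigr)
\end{equation}
for all consistent sets $A$ and $A'$. Conversely, a Horn formula is choice-free
if every two of its consistent bodies satisfy~\eqref{identity}. Whether a Horn
formula is choice-free is therefore decidable in polynomial time.
\end{theorem}

\begin{proof}
Both $\cl(A)$ and $\cl(A')$ are generated outside $V\sm(A\cup A')$.
Equation~\eqref{identity} says that their intersection is, so it follows from
Lemma~\ref{bad}.

Assume that $F$ is not choice-free, and take a bad triple with $|Z|$ minimum.
It is reduced. Write $C=M_1\cap M_2$ and $M=C\sm Z$. For $i=1,2$, let $z_i$ be
the first variable of $Z$ derived from $M_i\sm Z$. It is derived by a clause
$A_i\to z_i$ with $A_i\subseteq M_i\sm Z$.

The claim is that $z_2\in\cl(A_1)$. This is clear if $z_1=z_2$. Otherwise let
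$Z'=Z\sm\{z_2\}$. By the minimality of $|Z|$, the models generated outside $Z'$
are closed under intersection. They include $M_1$, $M_2$ and $\cl(A_1)$, and
hence $K=C\cap\cl(A_1)$. If $z_2\notin K$, then $K\sm Z'\subseteq M$, and so
$K\subseteq M$. This is impossible, because $z_1\in K$.

Thus $z_2\in\cl(A_1)\cap\cl(A_2)$. The set
$(A_1\cup A_2)\cap\cl(A_1)\cap\cl(A_2)$ lies in $C$ and misses $Z$. Its closure
is contained in the model $M$ and misses $z_2$. The consistent bodies $A_1$ and
$A_2$ violate~\eqref{identity}.
\end{proof}

Equation~\eqref{identity} holds whenever one of the two sets entails the other.
The key Horn formulae~\cite{BBCKM22}, whose bodies entail all variables, are
therefore choice-free. So is $\{a\to b,b\to c,c\to b\}$, which has no
single-head form~\cite{onehead}. The next lemma adds the single-head formulae.

\begin{lemma}
\label{same}
If every two definite clauses of $F$ with the same head have equivalent bodies,
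then $F$ is choice-free.
\end{lemma}

\begin{proof}
Suppose that $(Z,M_1,M_2)$ is a reduced bad triple. The first variable $z$ of
$Z$ derived from $M_1\sm Z$ comes from a clause $A_1\to z$ with
$A_1\subseteq M_1\sm Z$. It is also derived from $M_2\sm Z$, by a clause
$A_2\to z$ with $A_2\subseteq M_2$. Then $A_1\subseteq\cl(A_2)\subseteq M_2$.
The model $(M_1\cap M_2)\sm Z$ contains $A_1$ and not $z$, a contradiction.
\end{proof}

The reconstruction algorithm of~\cite{reconstruct} spends exponential time in
distributing heads among equivalent bodies. One formula on which no
distribution works is
\[
\{x\to a,\ a\to d,\ x\to b,\ b\to c,\ ac\to x,\ bd\to x\}.
\]
It is choice-free by Lemma~\ref{same}, since $ac$ and $bd$ are equivalent.

\subsection{Forgetting without growth}

\begin{theorem}
\label{nogrowth}
Let $F$ be a choice-free formula with $k$ distinct bodies. For every $Y$, a
choice-free formula that expresses $F|Y$ and has at most $k$ distinct bodies can
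be computed in polynomial time.
\end{theorem}

\begin{proof}
By Lemma~\ref{invariant}, it is enough to forget one variable $z$. The
consistent bodies of the clauses with head $z$ explain $z$ over $V\sm\{z\}$, and
every explanation of $z$ over this set entails one of them. If there are any,
one of them, say $A_z$, is entailed by all these explanations, since
$\beta(F)=1$. It is found by comparing closures.

For each body $A$ of $F$, let $A'=A$ if $z\notin A$, and
$A'=(A\sm\{z\})\cup A_z$ otherwise. If $A_z$ does not exist, drop the bodies that
contain $z$. Let $H$ consist of the clauses $A'\to y$ with
$y\in\cl(A')\sm(A'\cup\{z\})$. It is entailed by $F$, and it has at most $k$
bodies and $k(|V|+1)$ clauses.

Let $S\subseteq V\sm\{z\}$ be a model of $H$. Suppose first that $A_z$ exists and
$A_z\subseteq S$. Every body $A\subseteq S\cup\{z\}$ has $A'\subseteq S$, so that
$\cl(A)\subseteq\cl(A')\subseteq S\cup\{z\}$. Hence $S\cup\{z\}$ is a model of
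$F$.

In the other case, let $A\subseteq S$ be a body. Then
$\cl(A)\subseteq S\cup\{z\}$, so $A$ is consistent. If $z\in\cl(A)$, then $A$
explains $z$, which gives $A_z\subseteq\cl(A)\sm\{z\}\subseteq S$, against the
assumption. Hence $\cl(A)\subseteq S$, and $S$ is a model of $F$. In both cases
$S$ is a model of $F|(V\sm\{z\})$.
\end{proof}

Choice-free formulae can be combined in the same way as single-head ones.

\begin{lemma}
\label{union}
Let $F_1$ and $F_2$ be choice-free, with no variable being a head in both. If
$F_1\cup F_2$ is consistent, it is choice-free.
\end{lemma}

\begin{proof}
Both formulae can be taken over the same $V$, since unused variables do not
affect the test of Theorem~\ref{criterion}. Suppose that $(Z,M_1,M_2)$ is a
reduced bad triple of the union. Let $z$ be the first variable of $Z$ derived
from $A=M_1\sm Z$, say by a clause of $F_1$. Then $z\in\cl_{F_1}(A)$.

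Let $Z_1$ be the variables of $Z$ that are heads in $F_1$, and let
$A'=M_2\sm Z_1$. The set $\cl_{F_1}(A')$ lies between $A'$ and $M_2$. It
satisfies $F_2$, because no head of $F_2$ is in $Z_1$. Since it contains
$M_2\sm Z$, it equals $M_2$ and contains $z$.

By~\eqref{identity}, $F_1$ derives $z$ from
$(A\cup A')\cap\cl_{F_1}(A)\cap M_2$. This set lies in $M_1\cap M_2$. It misses
$Z_1$ because $A\cup A'$ does, and it misses $Z\sm Z_1$ because $\cl_{F_1}(A)$
does. It is thus contained in the model $(M_1\cap M_2)\sm Z$, which does not
contain $z$. This is a contradiction.
\end{proof}

\begin{corollary}
Consider the classes of Horn formulae that are closed under renaming, under
unions of formulae without common variables, and under adding a clause with a
new head. The choice-free formulae form such a class. Every such class that is
not contained in it has formulae of size $O(k)$ from which forgetting requires
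$2^k$ clauses, for all $k$.
\end{corollary}

\begin{proof}
The first claim follows from Lemmas~\ref{invariant} and~\ref{union}. If a formula
has $|W(B,Y)|\ge2$, take $k$ disjoint copies of it. The union of the copies of
$B$ has at least $2^k$ inequivalent weakest explanations over the union of the
copies of $Y$. Theorem~\ref{size} applies.
\end{proof}

\section{The covering algorithm}
\label{covering}

\subsection{One head at a time}

\begin{definition}
A \emph{cover} of $F$ is a family of single-head formulae over $V$, all entailed
by $F$, such that for every consistent set $S$ some member $G$ satisfies
$\cl_G(S)=\cl(S)$. The least size of a cover is $\tau(F)$.
\end{definition}

If $F$ is definite and $G_1,\dots,G_t$ cover it, then
$F|Y\equiv(G_1|Y)\cup\dots\cup(G_t|Y)$ for every $Y$. Indeed, $F|Y$ entails the
union, and a model $S$ of the union has $\cl(S)\cap Y=\cl_{G_i}(S)\cap Y=S$ for a
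suitable $i$. A small cover also keeps $\beta$ small.

\begin{lemma}
\label{easy}
Every Horn formula satisfies $\beta(F)\le\tau(F)$.
\end{lemma}

\begin{proof}
Assign to each $N\in W(B,Y)$ a member $G$ of the cover with $\cl_G(N\cap Y)=N$.
Suppose that $N$ and $N'$ receive the same $G$. They are models of $G$ generated
outside $V\sm Y$. By Lemmas~\ref{bad} and~\ref{same}, so is $N\cap N'$. Then
$G$, and hence $F$, derives $B$ from $N\cap N'\cap Y$. Minimality gives $N=N'$.
\end{proof}

The rest of the section proves the converse. \emph{Throughout, no repeated head
of $F$ lies on a cycle of its graph.} Let $R$ be the set of repeated heads, and
let $m$ be the number of clauses with head in $R$. If $m=0$, the definite
clauses of $F$ form a cover of size one. From now on $m\ge2$.

The plan is as follows. Each model $C$ has a single-head subformula that serves
it, obtained by keeping for each repeated head a clause whose body is true in
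$C$, if there is one. The problem is to describe such a subformula by naming
only a few clauses, since short descriptions are few. A first list of clauses
leaves at most one weakest way to obtain each head inside $C$. A second list
corrects a rule that guesses these ways. Each correction halves a counter, so
that the second list is also short.

\subsection{Supports and options}

A model $M$ \emph{supports} $x$ if $F$ has a clause $A\to x$ with
$A\subseteq M$. For $Z\subseteq R$, let $\mu(Z)$ be the number of minimal models
that support every variable of $Z$. The hypothesis on cycles is used only in the
next two lemmas.

\begin{lemma}
\label{mu}
For every $Z\subseteq R$, it holds that $\mu(Z)=|W(Z,V\sm Z)|\le\beta(F)$.
\end{lemma}

\begin{proof}
The closure of an explanation of $Z$ over $V\sm Z$ supports $Z$, because every
variable of $Z$ is derived by a clause. Conversely, let $M$ support $Z$. The
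graph of $F$ has no cycle within $Z$. The variables of $Z$ can therefore be
derived from $M\sm Z$ one after the other, in topological order. Hence $M$ is
the closure of the explanation $M\sm Z$.
\end{proof}

\begin{lemma}
\label{derive}
Let $C$ be a model. Let $G\subseteq F$ contain all definite clauses with head
outside $R$ and, for each $x\in R$ supported by $C$, a clause $A\to x$ with
$A\subseteq C$. Then $\cl_G(S)=C$ whenever $\cl(S)=C$.
\end{lemma}

\begin{proof}
Suppose that $X=C\sm\cl_G(S)$ is not empty. In a topological order of the
strongly connected components of the graph, take the first component that meets
$X$. Among its variables in $X$, let $x$ be the first that $F$ derives from $S$.

If $x\notin R$, the clause that derives $x$ is in $G$. Its body variables are
derived earlier or are in $S$, and they lie in the same component or in earlier
ones. If $x\in R$, then $C$ supports $x$, so $G$ has a clause for $x$ with body
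in $C$. This body lies in earlier components, since $x$ is on no cycle. Either
way, $G$ has a clause with head $x$ and body in $C\sm X=\cl_G(S)$. This
contradicts $x\in X$.
\end{proof}

The construction needs a bound on $\mu(Z)$ for small sets $Z$ only. Let $s$ be
the least positive integer such that
\begin{equation}
\label{defs}
\mu(Z)\le\tfrac12e^{s/8}\qquad\text{for all }Z\subseteq R\text{ with }|Z|\le s.
\end{equation}
From $\mu(\emptyset)=1$ and Lemma~\ref{mu} it follows that
$6\le s\le\lceil8\ln(2\beta(F))\rceil$.

The bound survives when a model $D$ is taken as true. Let $N$ be minimal among
the models that contain $D$ and support $Z$. It contains a minimal model $N_0$
supporting $Z$, and then $N=\cl(D\cup N_0)$. There are thus at most $\mu(Z)$ such
models $N$.

\begin{definition}
Let $D$ be a model and $x\in R$. A \emph{$D$-option} of $x$ is a minimal model
among those that contain $D$ and support $x$.
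\end{definition}

Every $D$-option of $x$ is $\cl(D\cup A)$ for some clause $A\to x$. The pairs
made of a variable of $R$ and one of its $D$-options are therefore at most $m$.

\subsection{Thinning the options}

A model may contain many options of the same variable. If the options of
different variables could be combined independently, they would give many minimal
models, against~\eqref{defs}. A random combination must therefore entail options
other than those it is made of. Taking the combination as true makes options
merge.

\begin{lemma}
\label{thinning}
For every model $C$ there is a model $D\subseteq C$ such that $C$ contains at
most one $D$-option of each $x\in R$. It can be chosen as the closure of the
union of at most $s\lceil16\ln m\rceil$ bodies of clauses with head in $R$.
\end{lemma}

\begin{proof}
For a model $D\subseteq C$, let $r_x(D)$ be the number of $D$-options of $x$
contained in $C$. Let $P(D)$ be the set of pairs $(x,U)$ such that $r_x(D)\ge2$
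and $U\subseteq C$ is a $D$-option of $x$. The aim is to make $P(D)$ empty. It is
shown below that, if $P(D)\ne\emptyset$, adding at most $s$ bodies to $D$ and
taking the closure gives a model $D'\subseteq C$ with
\begin{equation}
\label{shrink}
|P(D')|\le\tfrac{15}{16}|P(D)|.
\end{equation}
Start from $D=\cl(\emptyset)$, for which $|P(D)|\le m$. After at most
$\lceil16\ln m\rceil$ such rounds, fewer than one pair is left.

\medskip\noindent\emph{Sampling.}
Draw $(x_1,U_1),\dots,(x_s,U_s)$ from $P(D)$, uniformly and independently. Let
$J=\cl(U_1\cup\dots\cup U_s)$, which is a model between $D$ and $C$. Call an
index $i$ \emph{spoiled} if $J$ contains a $D$-option of $x_i$ other than $U_i$.

Condition on $x_1,\dots,x_s$, which need not be distinct. The $U_i$ are then
independent, and each is uniform among at least two options. Let
$N_1,\dots,N_b$ be the minimal models that contain $D$ and support all the
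$x_i$. By~\eqref{defs}, $b\le\frac12e^{s/8}$. For each $j$ and $i$, fix a
$D$-option $U_{j,i}\subseteq N_j$ of $x_i$, in a way that depends only on
$x_1,\dots,x_s$.

For a fixed $j$, the events $U_i=U_{j,i}$ are independent and have probability
at most $1/2$. By Fact~\ref{hoeffding} and a union bound, with probability at
least $1/2$ every $j$ has more than $s/4$ indices $i$ with $U_i\ne U_{j,i}$. The
model $J$ contains $D$ and supports all the $x_i$, so it contains some $N_j$. For
this $j$, all those indices are spoiled.

Now remove the conditioning. The expected number of spoiled indices is at least
$s/8$. By symmetry, the index $s$ is spoiled with probability at least $1/8$.
Fix the first $s-1$ pairs so that this remains true, and let
\[
D'=\cl(U_1\cup\dots\cup U_{s-1}).
\]
This is a subset of $C$, and it is the closure of $D$ together with at most
$s-1$ bodies. Call a pair $(x,U)\in P(D)$ \emph{spoiled} if $\cl(D'\cup U)$
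contains a $D$-option of $x$ other than $U$. At least $|P(D)|/8$ pairs are
spoiled.

\medskip\noindent\emph{Counting.}
Fix $x$, and let $k_x$ be the number of its spoiled pairs. Give weight $1/2$ to
the options in these pairs, and weight $1$ to the other $D$-options of $x$ in
$C$. The total weight is $r_x(D)-k_x/2$.

Every $D'$-option $U'\subseteq C$ of $x$ contains some $D$-option of $x$. For
each one that it contains, say $U$, minimality gives $U'=\cl(D'\cup U)$.
Different $D'$-options of $x$ thus contain disjoint sets of $D$-options of $x$.
Moreover, if $U'$ contains only one, the pair of that one is not spoiled. Each
$U'$ therefore contains options of total weight at least one, and
\[
r_x(D')\le r_x(D)-k_x/2 .
\]
In particular, a variable with $r_x(D)\le1$ contributes nothing to $P(D')$.
Summing over the other variables gives~\eqref{shrink}.
\end{proof}

\subsection{Guessing the survivors}

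Fix a model $D$; in this subsection, all options are $D$-options. A model is
\emph{simple} if it contains $D$ and at most one option of each $x\in R$. A
simple model determines a partial function from $R$ to options. These functions
can be handled by counting shattered sets, as in~\cite{AHHM21}.

A \emph{fork} is a variable of $R$ together with two of its options. Consider a
set of forks on different variables, and a set $T\subseteq V$. The set of forks
is \emph{shattered over $T$} if, however one option is selected from each fork,
some simple model contains $T$ and all the selected options. Let $w(T)$ be the
number of sets of forks that are shattered over $T$.

\begin{lemma}
\label{weight}
For every $T$, it holds that $w(T)\le m^{2s}$. If a simple model contains $T$,
then $w(T)\ge1$. If $U$ and $U'$ are different options of the same variable,
then
\[
w(T\cup U)+w(T\cup U')\le w(T).
\]
\end{lemma}

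\begin{proof}
Suppose that $s$ forks, on a set of variables $Z$, are shattered. For each
selection, the simple model that contains it also contains a minimal model among
those that contain $D$ and support $Z$. This minimal model contains an option of
each variable of $Z$, and by simplicity it contains only the selected one.
Different selections thus give different minimal models. Then $\mu(Z)\ge2^s$,
against~\eqref{defs}. Since subsets of shattered sets are shattered, all
shattered sets have fewer than $s$ forks. There are fewer than $m^2$ forks, which
proves the first claim.

If a simple model contains $T$, the empty set of forks is shattered over $T$.

Let $U$ and $U'$ be options of $x$. A set that is shattered over $T\cup U$ or
over $T\cup U'$ is shattered over $T$. It has no fork on $x$, because a simple
model cannot contain two options of $x$. If it is shattered over both, adding
the fork made of $x$, $U$ and $U'$ gives a further set shattered over $T$. These
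further sets are all different, and the inequality follows.
\end{proof}

The guess for a variable is the option that keeps $w$ largest. Let $G(D,T)$
consist of the following clauses:
\begin{itemize}
\item all definite clauses of $F$ with head outside $R$;
\item for each $x\in R$ that has options, one clause $A\to x$ of $F$ such that
$U=\cl(D\cup A)$ is an option of $x$ maximizing $w(T\cup U)$.
\end{itemize}
Ties are broken by a fixed order on the clauses. The formula $G(D,T)$ is a
single-head subformula of $F$.

\begin{lemma}
\label{halving}
For every simple model $C$ there is a union $T$ of at most $2s\log m$ options
such that $G(D,T)$ satisfies the hypothesis of Lemma~\ref{derive} for $C$.
\end{lemma}

\begin{proof}
Start from $T=\emptyset$. Suppose that $C$ supports some $x\in R$ but does not
contain the body that $G(D,T)$ assigns to $x$. The model $C$ contains an option
$U$ of $x$. It differs from the guessed option $U'$, because $U'$ contains that
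body. Since $w(T\cup U)\le w(T\cup U')$, Lemma~\ref{weight} gives
$w(T\cup U)\le w(T)/2$. Replace $T$ with $T\cup U$ and repeat. The set $T$ stays
within $C$, so $w(T)$ stays at least one. As $w(\emptyset)\le m^{2s}$, the
process stops within $2s\log m$ steps.
\end{proof}

\subsection{The cover, assembled}

The algorithm does not need to know $C$. It tries all short descriptions.

\begin{enumerate}
\item Find $s$ by testing~\eqref{defs} on increasing integers.
\item List every model $D$ that is the closure of a union of at most
$s\lceil16\ln m\rceil$ bodies of clauses with head in $R$.
\item For each such $D$ and each union $T$ of at most $2s\log m$ $D$-options,
output $G(D,T)$.
\end{enumerate}

\begin{theorem}
\label{main}
Let $F$ be a Horn formula in which no repeated head lies on a cycle, and let
$m\ge2$ of its clauses have a repeated head. Then
\[
\beta(F)\le\tau(F)\le\beta(F)^{O(\log^2m)}.
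\]
A cover that meets the upper bound and consists of subformulae of $F$ can be
computed in time $\beta(F)^{O(\log^2m)}\,\|F\|^{O(1)}$.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{easy}. Let $S$ be consistent and $C=\cl(S)$. By
Lemma~\ref{thinning}, $C$ is simple for one of the listed models $D$. By
Lemmas~\ref{halving} and~\ref{derive}, one of the output formulae $G(D,T)$
derives $C$ from $S$. The output is thus a cover. Its size is at most
\begin{equation}
\label{count}
(m+1)^{s\lceil16\ln m\rceil+2s\log m}=2^{O(s\log^2m)}.
\end{equation}

To compute $\mu(Z)$, try all ways to select a clause for each variable of $Z$,
and compare the closures of the consistent unions of their bodies. To compute
$w(T)$, try all sets of fewer than $s$ forks and all selections. A set lies in a
simple model exactly when the closure of its union with $D$ is a simple model,
which is a polynomial test. The first step, and each output formula, thus take
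time $m^{O(s)}\|F\|^{O(1)}$.

If $\beta(F)\ge2$, then $s=O(\log\beta(F))$ and both bounds follow. The case
$\beta(F)=1$ is detected beforehand by Theorem~\ref{criterion}. In that case,
take $D=\cl(\emptyset)$. Each variable of $R$ has at most one $D$-option by
Lemma~\ref{mu}, and every model that supports the variable contains it. The
single formula $G(D,\emptyset)$ is then a cover by Lemma~\ref{derive}, and it is
found without computing $w$.
\end{proof}

Together with Theorem~\ref{size}, this proves the announced converse. If all
results of forgetting from such a formula have polynomial size after any one
clause with a new head is added, then $\beta(F)$ is polynomial, and $F$ has a
cover of size $2^{O(\log^3\|F\|)}$.

The proof also shows that a large $\beta$ can be detected on small sets of
variables.

\begin{corollary}
\label{approx}
Under the hypotheses of Theorem~\ref{main}, a number $s$ with
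\[
\frac{s-1}{8}-\ln2\ \le\ \ln\beta(F)\ \le\ O(s\log^2m)
\]
can be computed in time $m^{O(\log(2\beta(F)))}\|F\|^{O(1)}$.
\end{corollary}

\begin{proof}
Run the first step of the algorithm. The left inequality follows from
$s\le\lceil8\ln(2\beta(F))\rceil$. The right one follows from Lemma~\ref{easy}
and~\eqref{count}.
\end{proof}

\section{Fewer formulae, or more cycles?}
\label{limits}

Theorem~\ref{main} has a quasi-polynomial gap and a hypothesis on cycles. This
section shows that neither can be removed.

\subsection{Two explanations, many formulae}

\begin{theorem}
\label{tight}
For infinitely many $m$, some acyclic Horn formula $F$ with $m$ definite clauses
and $O(m^2)$ negative ones, all binary, has $\beta(F)=2$ and
$\log\tau(F)\ge(\log m)^{2-o(1)}$.
\end{theorem}

\begin{proof}
Take a graph from Fact~\ref{bicliques}, with its $k$ complete bipartite
subgraphs. For a vertex $v$, let $S_v$ contain the variable $a_i$ if $v$ is on
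the left side of the $i$-th subgraph, and $b_i$ if it is on the right side. The
formula $F$ has the $m=2k$ clauses $a_i\to x_i$ and $b_i\to x_i$. It also has
$uu'\to\bot$ for every two different variables $u,u'$ among the $a_i$ and $b_i$
that are not together in any $S_v$. These clauses include $a_ib_i\to\bot$. Every
$S_v$ is consistent.

Fix $B$ and $Y$. If $B\sm Y$ contains some $a_i$ or $b_i$, there is no
explanation. Otherwise, every $N\in W(B,Y)$ selects exactly one of $a_i,b_i$ for
each $x_i\in B\sm Y$. The selected variables are in $Y$, and together with
$B\cap Y$ they form an explanation inside $N$. The selection therefore determines
$N$.

Suppose that two consistent selections differ at two indices $i$ and $j$. The
two variables that the first selects there are in some $S_v$, and those of the
second are in some $S_{v'}$. The edge $vv'$ is then in both the $i$-th and the
$j$-th subgraph, which is impossible. Any two different selections thus differ at
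exactly one index. Three binary strings cannot do so pairwise, so $\beta(F)\le2$.
Equality holds because $\{a_1\}$ and $\{b_1\}$ both explain $x_1$.

Given a cover, color each vertex $v$ with a member $G$ such that
$\cl_G(S_v)=\cl(S_v)$. Suppose that an edge $vv'$ of the $i$-th subgraph has both
ends colored $G$. The only clause of $G$ with head $x_i$ has its body in
$\cl(S_v)\cap\cl(S_{v'})$. This body is consistent and contains none of
$a_i,b_i,x_i$, so $F$ does not entail the clause. This is a contradiction. The
coloring is proper, and $\tau(F)$ is at least the chromatic number.
\end{proof}

\subsection{Ladders}

Cycles can hide a choice, because a variable that is not forgotten may entail the
variables it was derived from. The following formulae exploit this.

A \emph{ladder} has disjoint nonempty sets of variables $L_1,\dots,L_n$, called
its \emph{levels}; in addition, $L_0=\emptyset$. Each level $t\ge1$ has some
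\emph{moves} $(Q,a)$, where $Q\subsetneq L_t$ and $a$ is a \emph{marker}, a new
variable that belongs to this move only. The clauses are
\[
L_t\to x\quad(x\in L_{t-1}),\qquad\qquad
L_{t-1}\cup Q\cup\{a\}\to x\quad(x\in L_t\sm Q),
\]
together with some negative clauses on markers.

Run forward chaining so that a move adds all of its heads at once, and consider
the highest level that is entirely true. Clauses of the first kind only add
variables below it. A move that adds a variable above it completes the next
level. Therefore, \emph{the highest true level rises one step at a time, each
time by a move whose set $Q$ and marker are in the starting set, and nothing is
derived above it.}

Given $Y$, a \emph{climb} over an interval of levels is a choice of one move for
each of them, such that all the sets $Q$ are contained in $Y$ and the markers are
jointly consistent.

\begin{lemma}
\label{ladder}
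In a ladder, for all $B$ and $Y$ there is a possibly empty interval $I$ of
levels, none of them contained in $Y$, such that $|W(B,Y)|$ is at most one more
than the number of climbs over $I$.
\end{lemma}

\begin{proof}
If $B\subseteq Y$, then $|W(B,Y)|\le1$. If $B\sm Y$ contains a marker, there is
no explanation. Otherwise let $t$ be the highest level that meets $B\sm Y$. Let
$u\ge0$ be the highest level below $t$ that is contained in $Y$, and let
$I=\{u+1,\dots,t\}$. Take $N\in W(B,Y)$.

Suppose that $N\cap Y$ contains a level above $t$. Let $v$ be the lowest level
above $t$ that is contained in $Y$. Then $L_v\subseteq N$, and
$(B\cap Y)\cup L_v$ is an explanation inside $N$. Its closure is $N$, so at most
one $N$ is of this kind.

Otherwise, $N\cap Y$ contains no level above $u$. Forward chaining from
$N\cap Y$ derives a variable of $L_t\sm Y$, so the highest true level rises at
least to $t$. Hence $N\cap Y$ contains $L_u$ and the variables of a climb over
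$I$. Together with $B\cap Y$ these form an explanation inside $N$. The climb
therefore determines $N$.
\end{proof}

\subsection{Three explanations are hard to certify}

Theorem~\ref{criterion} recognizes $\beta=1$ on all Horn formulae, and
Corollary~\ref{approx} estimates $\beta$ when cycles are restricted. Estimating
$\beta$ in general is hard.

\begin{theorem}
\label{hard}
For every fixed $\varepsilon>0$, it is NP-hard to distinguish the Horn formulae
with $\beta(F)\ge2^{\|F\|^{1-\varepsilon}}$ from those with $\beta(F)\le3$.
\end{theorem}

\begin{proof}
Let $\varphi$ be a 3-CNF formula. Build a ladder made of $k$ consecutive blocks.
Each block has a \emph{test level} for each variable of $\varphi$, followed by
one \emph{free level}. A test level is a set $\{p^0,p^1\}$ with the moves
$(\{p^0\},a^0)$ and $(\{p^1\},a^1)$, which stand for the two truth values. A free
level is a singleton with two moves $(\emptyset,a)$ and $(\emptyset,b)$. For each
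block and each clause of $\varphi$, a negative clause forbids the combination of
markers in that block that falsifies the clause.

Assume that $\varphi$ is unsatisfiable, and let $I$ be as in Lemma~\ref{ladder}.
No climb spans all the test levels of a block. If $I$ has any climb, it thus
contains at most one free level. A test level that is not contained in $Y$ has
at most one move with $Q\subseteq Y$. There are at most two climbs, and
$\beta(F)\le3$.

Assume that $\varphi$ is satisfiable. Let $Y$ consist of all markers and, in each
test level, the variable $p^0$ or $p^1$ given by a fixed satisfying assignment.
Let $B$ be the last level. Take the moves of the assignment at the test levels
and either move at each free level. This gives $2^k$ explanations. No level
$t\ge1$ is contained in $Y$, so every explanation has a marker of each free
level. The closures of the $2^k$ explanations therefore contain different members
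of $W(B,Y)$, and $\beta(F)\ge2^k$.

The size of $F$ is $O(k\|\varphi\|)$. Taking $k$ to be a large enough polynomial
in $\|\varphi\|$ gives the claim.
\end{proof}

The set $B$ in this proof is a single variable outside $Y$. By
Lemmas~\ref{lower} and~\ref{upper}, it is then also NP-hard to tell whether some
result of forgetting from $F$ itself needs $2^{\|F\|^{1-\varepsilon}}$ clauses or
all results can be written with $O(\|F\|)$ bodies.

\subsection{No small cover with cycles}

One could hope to extend Theorem~\ref{main} to all Horn formulae by allowing the
members of a cover to be choice-free rather than single-head. This does not
help.

\begin{theorem}
\label{nocover}
For every power of two $d\ge2$, some Horn formula $F$ of size $d^{O(1)}$ has
$\beta(F)\le2^{O(\log^2d)}$, and every cover of it has at least $2^d$ members.
This holds even if the members may be arbitrary choice-free formulae entailed by
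$F$.
\end{theorem}

\begin{proof}
For a set of indices $X$ whose size is a power of two, define a list $\Lambda(X)$
of pairs of indices. If $|X|=2$, it consists of $X$ alone. If $|X|\ge4$, split
$X$ into four equal parts, and concatenate the lists of the six unions of two
parts. Every pair in $X$ occurs in $\Lambda(X)$.

Build a ladder with one level for each entry of $\Lambda(\{1,\dots,d\})$; there
are at most $d^3$ entries. A level has four variables $p^j$ and four moves
$(\{p^j\},a^j)$, one for each assignment $j$ of bits to its two indices. Negative
clauses forbid every two markers that assign different bits to the same index.

Let $I$ be as in Lemma~\ref{ladder}. It is a concatenation of at most $10\log d$
complete lists $\Lambda(X)$ of the recursion, since at each depth at most five
maximal ones lie at either end of $I$. On each of them, a climb amounts to a
string in $\{0,1\}^X$. Every pair in $X$ has a level there that is not contained
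in $Y$, so the strings miss a pattern on that pair. By Fact~\ref{sauer}, there
are at most $d+1$ such strings. Hence $\beta(F)\le1+(d+1)^{10\log d}$.

For $\sigma\in\{0,1\}^d$, let $S_\sigma$ contain, at each level, the $p^j$ and
$a^j$ that agree with $\sigma$. This set is consistent, and its closure adds all
levels to it. Suppose that a choice-free $G$ entailed by $F$ derives the closures
of both $S_\sigma$ and $S_{\sigma'}$, with $\sigma\ne\sigma'$.
By~\eqref{identity}, $G$ derives all levels from
\[
(S_\sigma\cup S_{\sigma'})\cap\cl(S_\sigma)\cap\cl(S_{\sigma'}),
\]
and so does $F$. But this set has at most two variables of each level. It has no
marker of the levels on which $\sigma$ and $\sigma'$ differ. The highest true
level starts at zero and stops below the first of these, a contradiction. Each
$\sigma$ thus needs a member of its own.
\end{proof}

\section{Conclusions}

The single-head restriction was introduced as a sufficient condition for easy
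forgetting. On acyclic Horn formulae, and more generally when no repeated head
lies on a cycle, it is close to necessary. If forgetting stays polynomial when a
clause with a new head is added, the formula is covered by quasi-polynomially
many of its single-head subformulae. Polynomially many are not always enough.

On arbitrary Horn formulae, the number of weakest explanations still determines
the cost of forgetting under such additions. The formulae for which this number
is one are recognized by comparing their bodies in pairs. They offer polynomial
forgetting without the search for a single-head form.

Two questions are left open. The first is the complexity of testing
$\beta(F)\le2$, which lies between Theorems~\ref{criterion} and~\ref{hard}. The
second is whether the bound of Theorem~\ref{main} improves for definite formulae,
since the construction in Theorem~\ref{tight} uses negative clauses.

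\end{document}
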